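# THE FABER PRECONDITIONER FOR THE HELMHOLTZ EQUATION IS NONSINGULAR FOR EVERY DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Ramos, Sète, and Nabben accelerate the complex shifted Laplace (CSL) preconditioner with a partial sum $s_n$ of the Faber series of $1/z$ on a 'bratwurst' set, and they prove that the resulting preconditioner is nonsingular for $n=1,2$. We show, for every degree and all admissible shape parameters, that $s_n$ has no zero in the closed domain of convergence of the series. This region is strictly larger than the disk containing the CSL-preconditioned spectrum, and each of its boundary points is a limit of zeros. For an exactly inverted CSL with positive shift, and in the norm defined by the inverse mass matrix, we bound the inverse of the Faber preconditioner independently of the degree, the wavenumber, the mesh, and the shift. If in addition the Helmholtz matrix is nonsingular, then restarted GMRES in this norm converges for every degree $n\ge1$ and every restart length.

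**Key words.** Helmholtz equation, shifted Laplacian, polynomial preconditioning, Faber series, zeros of partial sums, GMRES

**AMS subject classifications.** 65F08, 65F10, 30C10, 30C15

## 1. Introduction

We consider linear systems

$$Ax=b \tag{1.1}$$

in which $A$ is a finite difference or finite element Helmholtz matrix. Such matrices are indefinite, and Krylov methods such as GMRES [16] need a preconditioner to handle them. A common choice is the complex shifted Laplacian $A_\varepsilon$ of Erlangga, Vuik, and Oosterlee [3]. Van Gijzen, Erlangga, and Vuik [18] showed that the eigenvalues of $B=AA_\varepsilon^{-1}$ belong to

$$D=\{z\in\mathbb C:|z-1/2|\le1/2\}.$$

This information can be used to design a second, polynomial preconditioner. Cools and Vanroose [1] truncate a Taylor expansion of the inverse Helmholtz operator. García Ramos, Sète, and Nabben [5] instead take the $n$-th partial sum $s_n$ of the Faber series of $1/z$ on one of the 'bratwurst' sets of Koch and Liesen [9]; see [2] for an earlier use of Faber polynomials in iterative methods. The system (1.1) is then replaced by

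$$Bs_n(B)y=b,\qquad x=A_\varepsilon^{-1}s_n(B)y. \tag{1.2}$$

The two systems are equivalent provided that the *Faber preconditioner* $s_n(B)$ is nonsingular. This is proved for $n=1,2$ in [5, Proposition 3.4], with computer algebra for $n=2$, and it is checked numerically for $n=3$ and one set. Convergence of the series settles all sufficiently large $n$, but the threshold depends on the matrix. We know of no result for the degrees in between.

Much is known about the zeros of individual Faber polynomials; see [10, 12], and [11] for Joukowski airfoils. For partial sums, Jentzsch's theorem [7] and its extension by Walsh [19] say that the zeros accumulate on the boundary of the domain of convergence. These results do not say on which side of that boundary the zeros lie. In general they can even lie in the set itself: the first-degree partial sum for $1/z$ on $[1,9]$ is $(9-z)/12$.

Our main result, Theorem 3.4, is that on every 'bratwurst' set of [5], all zeros of all partial sums lie strictly outside the closed domain of convergence. Hence the Faber preconditioner is nonsingular for every degree. We also prove that $1-zs_n(z)$ is a convex combination of powers of $1-2z$. For an exactly inverted CSL and in a weighted norm, this leads to a degree-independent bound on $s_n(B)^{-1}$ and, for nonsingular $A$, to a convergence bound for restarted GMRES. Finally, for a fixed opening angle and nonsingular $A$, the circular arc gives a smaller asymptotic convergence factor for the matrix Faber series than any thicker 'bratwurst' set.

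Section 2 fixes the setting. Section 3 contains the results, Section 4 evaluates the constants for the parameters used in [5], and Section 5 concludes. Two technical proofs are deferred to the appendices.

## 2. The shifted Laplacian and the Faber preconditioner

Throughout, we assume that

$$\operatorname{Im}(x^*Ax)\le0\ \text{ for all }x,\qquad S=S^*\text{ is positive definite},\qquad\varepsilon>0, \tag{2.1}$$

and we put $A_\varepsilon=A-i\varepsilon S$. This covers the matrices $A=L-k^2S-ikC$ of [5]. There $k>0$ is the wavenumber, $L$ and $S$ are the stiffness and mass matrices, and the positive semidefinite matrix $C$ represents absorbing boundary conditions. Variable wavenumbers are covered by taking a weighted mass matrix. We write

$$\|x\|=(x^*S^{-1}x)^{1/2},$$

and use the same symbol for the induced matrix norm. It is the spectral norm when $S$ is a multiple of the identity.

The following fact about Cayley transforms is standard; see [17, Ch. IV]. Cayley transforms also appear in the analysis of the convergent Born series for the Helmholtz equation [6, 14].

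**Lemma 2.1.** *The matrix $A_\varepsilon$ is nonsingular, and $B=AA_\varepsilon^{-1}$ satisfies $\|I-2B\|\le1$. In particular, the spectrum of $B$ lies in $D$.*

*Proof.* We have

$$\|(A\mp i\varepsilon S)x\|^2=\|Ax\|^2+\varepsilon^2x^*Sx\mp2\varepsilon\operatorname{Im}(x^*Ax).$$

Thus $A_\varepsilon$ is injective, and $I-2B=-(A+i\varepsilon S)A_\varepsilon^{-1}$ is a contraction. ∎

Let $0<\phi<2\pi$ and $P=\tan(\phi/4)+1/\cos(\phi/4)$, and let $1\le\sigma<P$. We call such $\phi,\sigma$ *admissible*. Put

$$M=\frac{\sigma^2-1}{2\sigma\tan(\phi/4)},\qquad N=\frac12\Big(\frac P\sigma+\frac\sigma P\Big),\qquad \psi(w)=\frac{w^2+2Nw+1}{2(N-M)w+2(1-MN)}.$$

By [9, Theorem 3.1] and [5, Section 3.2], $\psi$ maps $|w|>1$ conformally onto the complement of a compact set $E$ with $0\notin E$. This is the scaled and shifted 'bratwurst' set. For $\sigma=1$, it is an arc of $\partial D$. Its Faber polynomials $F_j$ are defined by the expansion at infinity

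$$\frac{\psi'(w)}{\psi(w)-z}=\sum_{j\ge0}\frac{F_j(z)}{w^{j+1}}.$$

For $r>1$, let $\Gamma_r$ be the Jordan curve $\psi(\{|w|=r\})$, and let

$$\rho=N+\sqrt{N^2-1}=P/\sigma.$$

By [5, Theorem 3.3], the Faber series of $1/z$ on $E$ converges inside $\Gamma_\rho$, diverges outside $\Gamma_\rho$, and has the partial sums

$$s_n(z)=\sum_{j=0}^n(-1)^j\frac{\rho-M}{\rho^{j+1}}F_j(z). \tag{2.2}$$

We denote by $G$ the union of $\Gamma_\rho$ and its interior, and call it the *closed domain of convergence*.

## 3. Zeros and bounds of the truncated Faber series

In this section, $\phi$ and $\sigma$ are arbitrary admissible parameters.

### 3.1. A change of variable

Since $2\tan(\phi/4)=P-1/P$, the numbers $q=\rho^{-2}$ and $\mu=M/\rho$ satisfy

$$q=\frac{\sigma^2}{P^2},\qquad\mu=\frac{\sigma^2-1}{P^2-1},\qquad0\le\mu<q<1. \tag{3.1}$$

Define

$$p=\frac{1+q}2,\quad d=\frac{1-q}2,\quad a=1-\mu,\quad c=p-\mu=\frac{N-M}\rho,\quad t=\frac{q-\mu p}{c}.$$

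Direct substitution gives

$$a=c+d,\qquad1-t=\frac{da}c,\qquad t-q=\frac{d(q-\mu)}c,\qquad p-t=\frac{d^2}c. \tag{3.2}$$

In particular,

$$0\le\mu<q<t<p<1,\qquad p>1/2,\qquad0<d<c<1.$$

The rational function $\Psi(u)=\psi(-\rho u)$ maps the unit circle onto $\Gamma_\rho$, and $|u|>1$ onto the exterior of $\Gamma_\rho$. We use it in the three forms

$$\Psi(u)=\frac{(1-u)(u-q)}{2c(u-t)},\qquad\frac1{\Psi(u)}=\frac a{1-u}+\frac{q-\mu}{q-u},\qquad1-2\Psi(u)=\frac{(u-p)(u-\mu)}{c(u-t)}. \tag{3.3}$$

With $f_j=(-\rho)^{-j}F_j$, we have

$$s_n=a\sum_{j=0}^nf_j,\qquad\frac{y\Psi'(y)}{\Psi(y)-z}=\sum_{j\ge0}f_j(z)y^{-j}. \tag{3.4}$$

Let $u,v$ be the two solutions of $\Psi(y)=z$, so that

$$(y-u)(y-v)=(y-1)(y-q)+2cz(y-t). \tag{3.5}$$

Then $\Psi(y)-z=-(y-u)(y-v)/(2c(y-t))$, and logarithmic differentiation gives

$$f_j(z)=u^j+v^j-t^j. \tag{3.6}$$

Up to normalization, (3.6) is Liesen's formula [13]; see also [11, Eq. (2.7)]. Setting $y=t$ in (3.5) yields

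$$(u-t)(v-t)=-(1-t)(t-q)\ne0. \tag{3.7}$$

**Lemma 3.1.** *The number $x_*=\psi(\rho)$ satisfies*

$$\frac1{x_*}=\frac a2+\frac{q-\mu}{1+q}<1.$$

*The open disk $|z-x_*/2|<x_*/2$ lies in the interior of $\Gamma_\rho$. In particular, so does $D\setminus\{0\}$, and $D\subsetneq G$.*

*Proof.* The formula for $1/x_*=1/\Psi(-1)$ follows from (3.3). Its first term is at most $1/2$, and its second is less than $1/2$.

Every nonzero point $z$ on or outside $\Gamma_\rho$ is $\Psi(u)$ for some $|u|\ge1$, $u\ne1$. For such $u$,

$$\operatorname{Re}\frac1{1-u}\le\frac12,\qquad\operatorname{Re}\frac1{q-u}\le\frac1{1+q}.$$

Hence $\operatorname{Re}(1/z)\le1/x_*$ by (3.3). The stated disk is the set where $\operatorname{Re}(1/z)>1/x_*$. ∎

### 3.2. Location of the zeros

We first write $s_n$ as a geometric sum plus a correction.

**Lemma 3.2.** *Let $|u|\ge1$, and put*

$$X=\frac{q-\mu}{1-\mu}\cdot\frac{u-1}{u-q}.$$

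*The second solution of $\Psi(y)=\Psi(u)$ is $v=(q+X)/(1+X)$, and*

$$(1-u)s_n(\Psi(u))=a\big(\Theta_n(u)-u^{n+1}\big),\qquad\Theta_n(u)=1+(1-t)\sum_{l=1}^nt^{n-l}X(1-v^l). \tag{3.8}$$

*Proof.* From (3.7) we obtain

$$v-q=\frac{(t-q)(u-1)}{u-t},\qquad1-v=\frac{(1-t)(u-q)}{u-t}.$$

By (3.2), the quotient $(v-q)/(1-v)$ equals $X$, which gives the formula for $v$. These identities and (3.7) also give

$$(1-u)(v-t)=(1-t)(v-q)=(1-t)X(1-v).$$

Therefore

$$(1-u)\sum_{j=0}^n(v^j-t^j)=(1-t)X(1-v)\sum_{\substack{j,l\ge0\\ j+l\le n-1}}t^jv^l=(1-t)\sum_{j=0}^{n-1}t^jX(1-v^{n-j}).$$

Now add $(1-u)\sum_{j=0}^nu^j=1-u^{n+1}$ and use (3.4) and (3.6). ∎

Every term of the correction has positive real part. This is the content of the next lemma, which is proved in Appendix A.

**Lemma 3.3.** *If $|u|\ge1$ and $u\ne1$, then $|X|<1$, $|v|<1$, and*

$$\operatorname{Re}\big(X(1-v^l)\big)>0\qquad\text{for all integers }l\ge1.$$

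**Theorem 3.4.** *Let $\phi,\sigma$ be admissible, and let $s_n$ be given by (2.2).*

1. *For every $n\ge0$, the polynomial $s_n$ has no zero in $G$.*
2. *For every $n\ge1$, all zeros of $s_n$ lie strictly between $\Gamma_\rho$ and $\Gamma_r$, where $r=3^{1/(n+1)}\rho$.*
3. *For every $z_*\in\Gamma_\rho$, there are zeros $z_n$ of $s_n$ with $|z_n-z_*|=O(1/n)$.*

*Thus the interior of $\Gamma_\rho$ is maximal among the connected open sets on which no $s_n$ vanishes.*

*Proof.* Since $s_0=a>0$, let $n\ge1$. For $|u|=1$, $u\ne1$, Lemmas 3.2 and 3.3 give

$$\operatorname{Re}\big((1-u)s_n(\Psi(u))\big)>a\operatorname{Re}(1-u^{n+1})\ge0.$$

As $\operatorname{Re}(1-u)>0$, it follows that $s_n(\Psi(u))\notin(-\infty,0]$. At the remaining point $\Psi(1)=0$ of $\Gamma_\rho$, (3.6) gives

$$s_n(0)=a\sum_{j=0}^n(1+q^j-t^j)>0.$$

The closed curve $s_n(\Gamma_\rho)$ thus avoids $(-\infty,0]$, so its winding number about the origin is zero. The argument principle proves part 1.

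By part 1, each zero of $s_n$ is $\Psi(u)$ for some $|u|>1$. Then (3.8) and Lemma 3.3 give

$$|u|^{n+1}=|\Theta_n(u)|\le1+2|X|<3,$$

which is part 2.

For part 3, write $z_*=\Psi(u_*)$ with $|u_*|=1$. At $u=1$ we have $X=0$ and $v=q$. Together with Lemma 3.3, this shows that $X$ and $v$ are analytic in a neighbourhood of the unit circle, with moduli bounded by a constant less than one. Hence $\Theta_n\to1+X$ uniformly in that neighbourhood. The identity (3.8) remains valid there, since both sides are rational in $u$.

Choose $(n+1)$-st roots of unity $u_n$ with $u_n-u_*=O(1/n)$, and substitute $u=u_ne^{\zeta/(n+1)}$. Then

$$\Theta_n(u)-u^{n+1}\longrightarrow1+X(u_*)-e^\zeta$$

locally uniformly in $\zeta$. Since $1+X(u_*)\ne0$, the limit has infinitely many zeros. Fix one of them, $\zeta_*\ne0$. By Hurwitz's theorem, the left-hand side has zeros $\zeta_n\to\zeta_*$.

The corresponding points $u$ satisfy $u-u_*=O(1/n)$. They differ from $1$ for large $n$. This is clear if $u_*\ne1$, and if $u_*=1$ we take $u_n=1$ and use $\zeta_*\ne0$. By (3.8), their images under $\Psi$ are the required zeros.

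Finally, a connected open set that strictly contains the interior of $\Gamma_\rho$ contains a point of $\Gamma_\rho$. By part 3, it then contains a zero of some $s_n$. ∎

Part 3 is a quantitative instance of the Jentzsch–Walsh phenomenon [7, 19]. Its role here is to show that part 1 is sharp for each individual set $E$.

### 3.3. The residual polynomial

On the disk $D$ we can say more. Put

$$r_0=1,\qquad r_m(z)=1-zs_{m-1}(z)\quad(m\ge1),\qquad\xi=1-2z.$$

Then $z\in D$ if and only if $|\xi|\le1$.

**Theorem 3.5.** *For every $m\ge0$,*

$$r_m(z)=\sum_{j=0}^m\pi_{m,j}\,\xi^j,\qquad\pi_{m,j}>0,\qquad\sum_{j=0}^m\pi_{m,j}=1. \tag{3.9}$$

*In particular, $|1-zs_n(z)|<1$ for all $n\ge0$ and $z\in D\setminus\{0\}$.*

*Proof.* With $y=1/\lambda$, the last formula in (3.3) turns (3.4) into

$$\sum_{j\ge0}f_j(z)\lambda^j=\frac{h(\lambda)}{1-\xi g(\lambda)},$$

where

$$g(\lambda)=\frac{c\lambda(1-t\lambda)}{(1-\mu\lambda)(1-p\lambda)}=\frac{c\lambda}{1-\mu\lambda}\Big(1+\frac{(p-t)\lambda}{1-p\lambda}\Big),\qquad h(\lambda)=\sum_{j\ge0}(\mu^j+p^j-t^j)\lambda^j.$$

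Write $\omega_0=a\lambda h/2=(\omega_1+\omega_2)/2$, with

$$\omega_1(\lambda)=\frac{a\lambda}{1-\mu\lambda},\qquad\omega_2(\lambda)=a\lambda\sum_{j\ge0}(p^j-t^j)\lambda^j.$$

Each of $g,\omega_0,\omega_1,\omega_2$ vanishes at $0$ and has nonnegative Taylor coefficients. Each takes the value $1$ at $\lambda=1$, because (3.2) gives

$$g(1)=\frac{c(1-t)}{ad}=1,\qquad\omega_1(1)=1,\qquad\omega_2(1)=\frac ad-\frac cd=1.$$

For $\omega\in\{\omega_0,\omega_1,\omega_2\}$, define $Q_m[\omega](\xi)$ by

$$\sum_{m\ge0}Q_m[\omega]\lambda^m=\frac1{1-\lambda}\Big(1-\frac{(1-\xi)\omega}{1-\xi g}\Big)=\frac{1-\omega}{1-\lambda}+\sum_{j\ge1}\xi^j\,\omega g^{j-1}\frac{1-g}{1-\lambda}. \tag{3.10}$$

The coefficients of $(1-\omega)/(1-\lambda)$ and $(1-g)/(1-\lambda)$ are tail sums of the coefficients of $\omega$ and $g$, so they are nonnegative. By the last expression in (3.10), $Q_m[\omega]$ is therefore a polynomial in $\xi$ of degree at most $m$ with nonnegative coefficients. By the middle expression, its value at $\xi=1$ is $1$.

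Since $z=(1-\xi)/2$ and $s_{m-1}=a\sum_{j<m}f_j$, the middle expression also gives

$$r_m=Q_m[\omega_0]=\tfrac12\big(Q_m[\omega_1]+Q_m[\omega_2]\big). \tag{3.11}$$

All coefficients of $g$ and $\omega_0$ after the constant term are positive. Hence $\pi_{m,j}>0$ for $0\le j\le m$. The last assertion follows from (3.9), because $|\pi_{m,0}+\pi_{m,1}\xi|<\pi_{m,0}+\pi_{m,1}$ for $m\ge1$, $|\xi|\le1$, $\xi\ne1$. ∎

By (3.9), the coefficients of $s_n$ in powers of $\xi$ are positive and strictly decreasing. The Eneström–Kakeya theorem [8] thus gives a second proof that $s_n$ has no zero in $D$. The form of (3.10) is familiar from the theory of delayed recurrent events [4, Ch. XIII].

The quantitative bounds involve the constant

$$\gamma=c(1-c)\in(0,1/4],\qquad c=(N-M)/\rho,$$

which depends only on $\phi$ and $\sigma$. The following proposition is proved in Appendix B.

**Proposition 3.6.** *For $m\ge0$, $\tau=\gamma\lfloor m/2\rfloor$, and $z\in\partial D$,*

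$$|r_m(z)|\le1-\frac14\cdot\frac{\tau|z|^2}{1+\tau|z|^2}. \tag{3.12}$$

*Moreover,*

$$\frac\gamma7\le\inf_{n\ge0}\,\min_{z\in D}|s_n(z)|\le s_1(1)<4\gamma. \tag{3.13}$$

### 3.4. The Faber preconditioner

We now pass to matrices.

**Theorem 3.7.** *Let $\phi,\sigma$ be admissible, and let $n\ge1$. Then $s_n(\widetilde B)$ is nonsingular for every square matrix $\widetilde B$ whose spectrum lies in $G$. Under (2.1), the following hold for $B=AA_\varepsilon^{-1}$.*

1. *The Faber preconditioner $s_n(B)$ is nonsingular, and $\|s_n(B)^{-1}\|\le7/\gamma$.*
2. *If $A$ is nonsingular, then*

$$\|I-Bs_n(B)\|\le\vartheta_n:=\left(1-\frac14\Big(1+\frac{\|B^{-1}\|}{\sqrt{\gamma\lceil n/2\rceil}}\Big)^{-2}\right)^{1/2}<1.$$

*In this case, GMRES for (1.2) in the $S^{-1}$ inner product, with any restart length, satisfies*

$$\|b-Ax_j\|\le\vartheta_n^{\,j}\,\|b-Ax_0\|$$

*after $j$ steps.*

*Proof.* The nonsingularity statements follow from Theorem 3.4, the spectral mapping theorem, and Lemmas 2.1 and 3.1.

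By Sz.-Nagy's dilation theorem [17, Ch. I], there is a unitary operator $U$ on a larger Hilbert space such that $(I-2B)^j$ is the compression of $U^j$ for all $j\ge0$. For functions $H_1,H_2$ analytic in a neighbourhood of $D$, the spectral theorem for $U$ then gives

$$\|H_1(B)x\|^2+\|H_2(B)x\|^2\le\max_{\partial D}\big(|H_1|^2+|H_2|^2\big)\,\|x\|^2. \tag{3.14}$$

For $H_2=0$ this is von Neumann's inequality; see [15]. Taking $H_1=1/s_n$ and $H_2=0$, and using (3.13), proves part 1.

For part 2, put $\tau=\gamma\lceil n/2\rceil$ and

$$H_1=r_{n+1},\qquad H_2(z)=\frac{\sqrt\tau\,z}{2(1+\sqrt\tau\,z)}.$$

On $D$ we have $\operatorname{Re}z\ge0$, so $|1+\sqrt\tau z|^2\ge1+\tau|z|^2$. Hence (3.12) gives

$$|H_1|^2+|H_2|^2\le|H_1|+|H_2|^2\le1\quad\text{on }\partial D.$$

Since $H_2(B)^{-1}=2(I+\tau^{-1/2}B^{-1})$, we also have

$$\|H_2(B)x\|\ge\frac{\|x\|}{2(1+\tau^{-1/2}\|B^{-1}\|)}.$$

Inserting this in (3.14) proves the norm bound. After $j$ steps of a GMRES cycle, the residual is no larger than $(I-Bs_n(B))^j$ applied to the initial residual of that cycle. Multiplying these bounds over the cycles completes the proof. ∎

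As a bound for all degrees and all matrices satisfying (2.1), the constant $7/\gamma$ is optimal up to a factor of at most $28$. Indeed, for a real $1\times1$ matrix $A\to\infty$ we have $B\to1$, and $\|s_1(B)^{-1}\|$ tends to $1/s_1(1)>1/(4\gamma)$.

### 3.5. The thickness of the inclusion set

In [5, Section 3.7], values of $\sigma$ near $1$ performed best. The heuristic offered there concerns the convergence rate of the scalar Faber series, and the matrix case is left open. The change of variable above settles the comparison of asymptotic rates for the matrix series.

**Proposition 3.8.** *Fix $\phi$, and let $B$ be a nonsingular matrix with spectrum in $D$. Put*

$$\kappa(\sigma)=\limsup_{n\to\infty}\|B^{-1}-s_n(B)\|^{1/n}.$$

*Then $\kappa(1)<\kappa(\sigma)<1$ for all $1<\sigma<P$.*

*Proof.* By (3.4),

$$\sum_{j\ge0}f_j(B)y^{-j}=y\Psi'(y)\big(\Psi(y)I-B\big)^{-1}.$$

This rational function can have poles only at $t$ and at the roots $u,v$ of (3.5) for eigenvalues $z$ of $B$. Applying it to eigenvectors and using (3.6) and (3.7) shows that every nonzero such point is a pole. Thus $\limsup\|f_j(B)\|^{1/j}$ is the largest of their moduli, which is less than $1$ by Lemma 3.1. The tails of a geometrically convergent series have the same root asymptotics as its terms, so

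$$\kappa(\sigma)=\max_{z\in\operatorname{spec}(B)}\max\{t,|u|,|v|\}<1.$$

Let $\Psi_1,p_1,q_1,c_1,d_1,t_1$ denote the quantities for $\sigma=1$. From (3.1) and (3.2),

$$1-q=a(1-q_1),\qquad c=ac_1,\qquad1-t=a(1-t_1).$$

Consequently,

$$\Psi(\mu+ay)=\Psi_1(y). \tag{3.15}$$

For $\sigma=1$ we have $1-2\Psi_1(y)=y(y-p_1)/(p_1y-q_1)$, and

$$|y(y-p_1)|^2-|p_1y-q_1|^2=\big(|y|^2-q_1\big)\big(|y-p_1|^2-d_1^2\big). \tag{3.16}$$

An interior point $z$ of $D$ does not lie on the arc $E$. Hence $\Psi_1(y)=z$ has a root with $|y|>\sqrt{q_1}$, and (3.16) gives $|y-p_1|\le d_1$. The product of the two roots is $q_1(1-2z)$, so the other root has modulus less than $\sqrt{q_1}$. Also $t_1=q_1/p_1<\sqrt{q_1}$.

By continuity of the roots, every $z\in D$ therefore has a root $y$ with $|y-p_1|\le d_1$ whose modulus is at least $t_1$ and at least that of the other root. The disk $|y-p_1|\le d_1$ has diameter $[q_1,1]$ and lies in $D$, so $\operatorname{Re}y\ge|y|^2$.

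Choose an eigenvalue $z$ for which this root satisfies $|y|=\kappa(1)$. Then $y\ne1$, since $z\ne0$. For $\sigma>1$ we have $\mu>0$, and (3.15) yields

$$\kappa(\sigma)^2\ge|\mu+ay|^2=|y|^2+2\mu\big(\operatorname{Re}y-|y|^2\big)+\mu^2|1-y|^2>\kappa(1)^2.\qquad∎$$

Proposition 3.8 concerns the limit $n\to\infty$. It does not compare GMRES iteration counts at a fixed degree.

## 4. An example

The experiments in [5] use $\phi=\pi/2$ and $\sigma=1.005$. For these values,

$$q\approx0.4509,\qquad\mu\approx0.0081,\qquad c\approx0.7174,\qquad\gamma\approx0.2027,\qquad x_*\approx1.248.$$

Theorem 3.7 gives $\|s_n(AA_\varepsilon^{-1})^{-1}\|\le35$ for all degrees, wavenumbers, meshes, and positive shifts.

If $A_\varepsilon^{-1}$ is replaced by a multigrid cycle, the spectrum need not stay in $D$. By Lemma 3.1 and Theorem 3.7, the Faber preconditioners of all degrees remain nonsingular as long as the spectrum stays in $G$, for instance in the disk $|z-0.62|\le0.62$. Whether a given cycle satisfies this condition has to be checked separately.

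## 5. Conclusions

On the 'bratwurst' sets of [5], no partial sum of the Faber series of $1/z$ vanishes in the closed domain of convergence, and the zeros approach every boundary point of this domain from outside. The restriction to degrees one and two in [5, Proposition 3.4] is therefore unnecessary, and the disk $D$ can be replaced by the larger region $G$.

Under (2.1) and with an exactly inverted CSL, the inverses of the Faber preconditioners are uniformly bounded in the $S^{-1}$ norm. If $A$ is nonsingular, restarted GMRES in that norm converges for every degree $n\ge1$. Its convergence bound improves with the degree but contains $\|B^{-1}\|$, so it does not assert wavenumber-independent convergence.

## Appendix A. Proof of Lemma 3.3

Put $\eta=(q-\mu)/(1-\mu)$. By (3.1), $0<\eta\le q$. For $|u|\ge1$, $u\ne1$, we have $\operatorname{Re}(1/(u-1))\ge-1/2$. Therefore

$$\operatorname{Re}\frac1X=\frac1\eta\Big(1+(1-q)\operatorname{Re}\frac1{u-1}\Big)\ge\frac p\eta\ge\frac pq.$$

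It follows that

$$\operatorname{Re}X>0,\qquad|X|^2\le\frac qp\operatorname{Re}X,\qquad|X|\le\frac qp<1. \tag{A.1}$$

Let $W=(1-q)/|1+X|^2>0$. From $v=(q+X)/(1+X)$ we obtain

$$v=q+W\big(X+|X|^2\big),\qquad1-|v|^2=2W(p+\operatorname{Re}X).$$

Thus $\operatorname{Re}v>q$ and $|v|<1$. Moreover,

$$|v|^{-l}-1\ge l\log\frac1{|v|}\ge\frac l2\big(1-|v|^2\big)\ge lWp. \tag{A.2}$$

By conjugation we may assume that $\operatorname{Im}X\ge0$. Then $\theta=\arg v$ lies in $[0,\pi/2)$, and $\theta\le\tan\theta\le W\operatorname{Im}X/q$. By (A.1),

$$\theta\operatorname{Im}X\le\frac Wp\operatorname{Re}X. \tag{A.3}$$

We also have $\sin y\ge-y/4$ for all $y\ge0$. This is immediate for $y\le\pi$ and for $y\ge4$. In between, it follows from $\sin y\ge\pi-y\ge-y/4$. Combining this inequality with (A.2) and (A.3), we get

$$\begin{aligned}
\operatorname{Re}\big(X(1-v^l)\big)&=|v|^l\Big[\big(|v|^{-l}-\cos l\theta\big)\operatorname{Re}X+\sin(l\theta)\operatorname{Im}X\Big]\\
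&\ge l\,|v|^l\,W\Big(p-\frac1{4p}\Big)\operatorname{Re}X.
\end{aligned}$$

The right-hand side is positive because $p>1/2$. ∎

## Appendix B. Proof of Proposition 3.6

Let $z\in\partial D$, so that $|\xi|=1$, and put $\ell=\lfloor m/2\rfloor$.

*Step 1: a matrix representation.* Let $\alpha=\mu+c\xi$ and

$$K=\begin{pmatrix}\alpha&d\\d\xi&p\end{pmatrix},\qquad K_0=\begin{pmatrix}p&d\\d&p\end{pmatrix},\qquad e_1=\begin{pmatrix}1\\0\end{pmatrix}.$$

We claim that

$$Q_m[\omega_1]=(1,1)K^me_1. \tag{B.1}$$

Since $cp-d^2=ct$, we have

$$\Delta:=\det(I-\lambda K)=(1-\mu\lambda)(1-p\lambda)(1-\xi g).$$

The right-hand side of (B.1) has the generating function $(1-p\lambda+d\xi\lambda)/\Delta$. It agrees with (3.10) for $\omega=\omega_1$, because $a=c+d$ and $p+d=1$ give

$$\Delta-(1-\xi)a\lambda(1-p\lambda)=(1-\lambda)(1-p\lambda+d\xi\lambda).$$

*Step 2: proof of (3.12).* In this step, absolute values of matrices and inequalities between matrices or vectors are taken entrywise. We have $|K|\le K_0$, and both columns of $K_0$ sum to $1$. Since $\operatorname{Re}\xi=1-2|z|^2$,

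$$|\alpha|^2=p^2-4\mu c|z|^2,\qquad|\alpha+p|^2=4p^2-4(\mu+p)c|z|^2\le\big(2p-c|z|^2\big)^2.$$

The first column of $|K^2|$ therefore has sum

$$|\alpha^2+d^2\xi|+d|\alpha+p|\le1-c(4\mu+d)|z|^2\le1-\delta,\qquad\delta:=\gamma|z|^2,$$

where we used $1-c=\mu+d$. The second column has sum at most $1$.

Put $y_j=|K^2|^je_1$ and $\beta_j=1-\|y_j\|_1$. Then

$$0\le y_j\le K_0^{2j}e_1=\tfrac12\big(1+q^{2j},\,1-q^{2j}\big)^T.$$

The difference $K_0^{2j}e_1-y_j$ is nonnegative, and its entries sum to $\beta_j$. Hence the first entry of $y_j$ is at least $1/2-\beta_j$. The column sums of $|K^2|$ now give

$$\beta_{j+1}\ge\beta_j+\delta\,(1/2-\beta_j),\qquad\beta_0=0.$$

By induction, $1/2-\beta_\ell\le(1-\delta)^\ell/2$. Since $(1-\delta)^\ell\le1/(1+\ell\delta)$, we obtain

$$\beta_\ell\ge\frac12\cdot\frac{\ell\delta}{1+\ell\delta}.$$

Multiplication by $K$ does not increase the $1$-norm, so (B.1) gives

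$$|Q_m[\omega_1]|\le\|K^{2\ell}e_1\|_1\le\|y_\ell\|_1=1-\beta_\ell.$$

Also $|Q_m[\omega_2]|\le1$, because its coefficients are nonnegative and sum to $1$. Thus $|r_m|\le1-\beta_\ell/2$ by (3.11), which proves (3.12).

*Step 3: the lower bound in (3.13).* We have $s_0=a>c>\gamma$. Let $n\ge1$ and $m=n+1$, so that $\ell\ge1$. Since $s_n$ has no zero in $D$, the minimum of $|s_n|$ over $D$ is attained on $\partial D$. By symmetry and continuity, it suffices to consider $\xi=e^{i\theta}$ with $0<\theta\le\pi$. Then $|z|=\sin(\theta/2)$.

If $\ell|z|\ge1/\sqrt2$, then (3.12) and $\gamma|z|\le1/4$ give

$$|s_n(z)|\ge\frac{1-|r_m(z)|}{|z|}\ge\frac{\gamma/4}{(\ell|z|)^{-1}+\gamma|z|}\ge\frac\gamma{4\sqrt2+1}>\frac\gamma7.$$

If $\ell|z|<1/\sqrt2$, convexity of $\arcsin$ on $[0,1/\sqrt2]$ gives $\theta\le\pi|z|/\sqrt2<\pi/(2\ell)$. Since $m\le2\ell+1$, it follows that $(m-1)\theta<\pi$ and $(m+1)\theta<2\pi$. By (3.9),

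$$s_n(z)=2\sum_{j=1}^m\pi_{m,j}\frac{1-\xi^j}{1-\xi}=2\sum_{j=1}^m\pi_{m,j}\,e^{i(j-1)\theta/2}\,\frac{\sin(j\theta/2)}{\sin(\theta/2)}.$$

Each quotient of sines is at least $1$, because $\theta/2\le j\theta/2\le\pi-\theta/2$. Each angle $(j-1)\theta/2$ lies in $[0,\pi/2]$. Therefore

$$|s_n(z)|\ge\operatorname{Re}\big(e^{-i\pi/4}s_n(z)\big)\ge\sqrt2\,(1-\pi_{m,0})=\frac{s_n(1/2)}{\sqrt2}\ge\frac a{\sqrt2}>\frac\gamma7.$$

Here we used $\pi_{m,0}=r_m(1/2)$, $f_0=1$, and $f_j(1/2)=p^j+\mu^j-t^j>0$.

*Step 4: the upper bound in (3.13).* By (3.5) and (3.6), $f_1(1)=1+q-2c-t=2\mu-t$. Since $a=c+d<2c$, (3.2) gives

$$0<s_1(1)=a\Big(2\mu+\frac{da}c\Big)<4c(\mu+d)=4\gamma.\qquad∎$$
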